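# Sketched Federated Learning under Low Intrinsic Dimension: The Exact Communication Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sketching makes the communication cost of federated learning (FL) depend on the intrinsic dimension $\mathcal I$ of the loss Hessian instead of the number of parameters. Existing analyses leave open how much more can be gained from adaptive optimizers, better sketches or nonlinear compressors.

In this work, we determine the optimal cost, including its leading constant. Take $C$ clients with $K$ stochastic gradients per round, noise variance $\sigma^2$, heterogeneity $\zeta^2$, smoothness $L$ and initial loss $\Delta$. To reach gradient norm $\varepsilon$, it is necessary and sufficient that each client upload
$$\frac{2\,\mathcal I L\Delta}{\varepsilon^4}\left(\frac{\sigma^2}{CK}+\min\Big\{\varepsilon^2,\frac{\varepsilon^2+\zeta^2}{C}\Big\}\right)$$
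sketch coordinates, up to a factor that tends to one for large $\mathcal I$ and small $\varepsilon$. The lower bound covers local steps, adaptively chosen sketches and every server optimizer. Plain sketched SGD attains it. When $\zeta^2\le(C-1)\varepsilon^2$, we also find the optimal cost in bits over all memoryless compressors: one bit is worth exactly $2\ln 2$ real sketch coordinates.

## 1 Introduction

The communication cost of FL is the number of rounds $T$ times the message size $b$. Chen, Li and Banerjee (2024) address both factors with sketched adaptive FL (SAFL). The clients apply a common random sketch to their updates, and the server passes the desketched average to an optimizer such as AMSGrad. They bound the averaged squared gradient norm by $O(1/\sqrt T)$, with $b$ polylogarithmic in the ambient dimension $d$. The constant depends on the intrinsic dimension of the Hessian.

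Their work suggests several routes to a better result. They attribute an early $O(1/T)$ phase to adaptivity, treat the common sketch as essential, and propose layer-wise sketching as future work. One could also replace the sketch by a quantizer or a sparsifier. Judging these options requires a lower bound that covers all of them. Some may gain only a constant factor, so the bound also needs the right constant.

The best lower bound we know under low intrinsic dimension is due to Peng, Tang and Jia (2026). It shows that $\Omega(\mathcal IL\Delta/\varepsilon^2)$ exact function values or gradient projections are needed on one machine. It is tight up to constants. It involves no noise, and hence does not address the $1/\sqrt T$ rate.

Our contributions are as follows.

(1) We find the minimax cost of sketched FL with its leading constant. When $b\ll\mathcal I$, the optimal long-run rate is $\sqrt{2\mathcal IL\Delta\sigma^2/(bCKT)}$. Adaptivity, momentum, local steps of the usual size and layer-wise sketches do not improve even this constant.

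(2) We find the exact threshold for sharing the sketch. A common sketch is optimal when $\zeta^2\ge(C-1)\varepsilon^2$. Otherwise independent sketches are optimal, and they save a factor of up to $C$ in uploads. No intermediate design does better.

(3) We extend the lower bound to arbitrary $b$-bit compressors and match it below the threshold. There, the best compressor improves on a sketch sent as 32-bit numbers by a factor $64\ln2\approx44$, and no more.

## 2 Related Works

**Sketching and intrinsic dimension.** Song et al. (2023) analyze sketched gradient methods with a dependence on $d$. Yue et al. (2023), Shrivastava et al. (2024) and Chen et al. (2024) replace $d$ by spectral quantities of the Hessian. For zeroth-order methods, Akiyama (2026) and Peng et al. (2026) show that pointwise trace conditions suffice. The sketched algorithms below are standard. What is new is that their constants cannot be improved.

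**Lower bounds.** Arjevani et al. (2023) establish the $\varepsilon^{-4}$ complexity of stochastic nonconvex optimization, with no restriction on intrinsic dimension. Huang et al. (2022) treat worst-case compressors. Acharya et al. (2021) obtain dimension-dependent bounds for convex optimization from quantized gradients. All of these hold up to constants. An exact complexity is known for uncompressed smooth convex minimization (Drori, 2017). We know of no earlier exact constant for compressed stochastic nonconvex optimization.

**Estimation under communication constraints.** Our bound for sketches is a Bayesian argument in the spirit of adaptive sensing (Arias-Castro et al., 2013), combined with the method of mixtures. Our bound for bits uses the score-function method of Barnes et al. (2020) and the entropy-power argument of Oohama (1998). The factor $2\ln2$ also appears in distributed correlation estimation (Hadar et al., 2019). Our optimal compressor simulates a Gaussian channel by rejection sampling, following Harsha et al. (2010). Triastcyn et al. (2021) use channel simulation in FL.

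## 3 The Exact Cost of Sketched FL

### 3.1 Setting

The global loss is $\mathcal L=\frac1C\sum_c\mathcal L^c$, where each $\mathcal L^c:\mathbb R^d\to\mathbb R$ is twice continuously differentiable. We write $\|\cdot\|_*$ for the sum of absolute eigenvalues. An instance is *admissible* if it satisfies the following assumptions, with $\mathcal I\ge1$.

**Assumption 1 (Loss and spectrum).** We have $\mathcal L\ge0$ and $\mathcal L(0)\le\Delta$. At every point, $\|\nabla^2\mathcal L^c\|\le L$ and $\|\nabla^2\mathcal L\|_*\le\mathcal IL$.

**Assumption 2 (Heterogeneity).** At every point, $\frac1C\sum_c\|\nabla\mathcal L^c-\nabla\mathcal L\|^2\le\zeta^2$. We allow $\zeta=\infty$.

**Assumption 3 (Noise).** Each stochastic gradient uses a fresh independent sample. Its error $\xi$ has mean zero, $\mathbb E\|\xi\|^2\le\sigma^2$ and $\mathbb E\|\xi\|^4\le3\sigma^4$.

**Definition 3.1 (Methods).** In round $t=0,\dots,T-1$, the server picks a point $x_t$ and a local step size $\eta_t\in[0,1/(KL)]$. Client $c$ runs $K$ SGD steps from $x_t$. Let $g_t^c$ be the average of its $K$ stochastic gradients.

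- In a *sketched method*, the client sends the exact vector $R_t^cg_t^c\in\mathbb R^b$.
- In a *coded method*, it sends $b$ bits, obtained by any randomized encoding of these $K$ gradients.

Finally the server picks $x_T$. All points, step sizes, matrices and encoders may depend measurably on shared randomness and all earlier messages. The downlink is free. The method *succeeds* if $\min_{t\le T}\|\nabla\mathcal L(x_t)\|\le\varepsilon$, and *fails* otherwise.

The local model update is $-\eta_tKg_t^c$. So SAFL is a sketched method for every sketch and server optimizer, and its step size $1/(K\sqrt T)$ is allowed once $T\ge L^2$. Coded methods include quantization, Top-$k$, and compression against a state computed from past messages. Clients keep no private state between rounds.

### 3.2 Gaussian Sketching

Put $N=L\Delta/\varepsilon^2$ and define
$$\nu_{\rm sh}=\frac{\sigma^2}{CK}+\varepsilon^2,\qquad \nu_{\rm ind}=\frac{\sigma^2}{CK}+\frac{\varepsilon^2+\zeta^2}{C},\qquad \nu=\min\{\nu_{\rm sh},\nu_{\rm ind}\},$$
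$$T_\star=\frac{2\,\mathcal IL\Delta\,\nu}{b\,\varepsilon^4},\qquad \omega=\frac{2+b\,\nu_{\rm sh}/\nu}{\mathcal I}\le\frac{2+Cb}{\mathcal I}.$$

> **Algorithm 1 (Sketched SGD).** Set $x_0=0$, $\eta_t=0$ and $\kappa=b\varepsilon^2/((1+\omega)\mathcal IL\nu)$. In each round:
>
> 1. Draw fresh matrices $R_t^c$ with i.i.d. $\mathcal N(0,1/b)$ entries. Use one common matrix if $\nu=\nu_{\rm sh}$, and independent matrices otherwise.
> 2. Update $x_{t+1}=x_t-\frac\kappa C\sum_c(R_t^c)^\top R_t^cg_t^c$.

### 3.3 Minimax Analysis

Throughout, $0<\delta\le1/20$.

**Theorem 3.2 (Lower bound).** Suppose $N\ge4/\delta^2$ and $\mathcal IN\ge2\delta^{-2}\ln(2(T+1)/\delta)$. There is a $d_0$, polynomial in $\mathcal I,N,\sigma/\varepsilon,C,K,T$ and $1/\delta$, such that the following hold for all $d\ge d_0$ and all $b$.

(a) If $T\le(1-10\delta)T_\star$, every sketched method fails with probability at least $1-3\delta$ on some admissible instance.

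(b) If $T\le(1-10\delta)T_\star/(2\ln2)$, every coded method fails with probability greater than $\delta$ on some admissible instance.

The hard losses are convex, and their noise is additive and Gaussian.

**Theorem 3.3 (Matching upper bound).** There is an absolute constant $c_0>0$ such that the following hold for $N\ge1$, every $d$ and every admissible instance.

(a) If $T\ge(1+\omega)T_\star$, Algorithm 1 satisfies $\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(x_t)\|^2\le\varepsilon^2$. If $\omega\le c_0\delta^4$ and $T\ge(1+2\delta)T_\star$, it succeeds with probability at least $1-\delta$.

(b) Suppose $\zeta^2\le(C-1)\varepsilon^2$, $\omega\le c_0\delta^4$ and $b\ge\ln(CT_\star/\delta)/(c_0\delta^2)$. If $T\ge(1+7\delta)T_\star/(2\ln2)$, some coded method succeeds with probability at least $1-\delta$.

For small $\omega$, the best worst-case success probability of sketched methods thus jumps from near zero to near one at $T_\star$. For coded methods, the constant is exact as the permitted failure probability tends to zero.

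To compare with Chen et al., let $\mathcal R_T$ be the minimax value of $\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(x_t)\|^2$ over sketched methods and admissible instances, with the supremum taken over $d$.

**Corollary 1 (Asymptotic regime).** Fix all other parameters, with $\sigma>0$. As $T\to\infty$,
$$(1-o(1))\sqrt{\frac{2\,\mathcal IL\Delta\sigma^2}{bCKT}}\le\mathcal R_T\le(1+o(1))\sqrt{\frac{2(\mathcal I+b+2)L\Delta\sigma^2}{bCKT}}.$$

The exponent in the SAFL rate is therefore optimal, even at constant intrinsic dimension. The next corollary also describes the early phase.

**Corollary 2 (Whole curve).** Let $\zeta=\infty$, and put
$$\varepsilon_T^2=r+\sqrt{r^2+\frac{2r\sigma^2}{CK}},\qquad r=\frac{\mathcal IL\Delta}{bT}.$$
Then $\mathcal R_T/\varepsilon_T^2\to1$ along any sequence of parameters with $b/\mathcal I\to0$, $L\Delta/\varepsilon_T^2\to\infty$ and $\ln T=o(\mathcal IL\Delta/\varepsilon_T^2)$.

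In this regime the $1/T$ phase ends near $T=\mathcal IL\Delta CK/(2b\sigma^2)$. A non-adaptive method attains it, and no optimizer prolongs it.

**Remark 3.1 (Sharing the sketch).** A minibatch method that sees only the average of common sketches is a one-client method with batch size $CK$. Theorem 3.2 applies to it with $\nu=\nu_{\rm sh}$, even for identical clients. So the advantage of independent sketches below the threshold is real. They do require relaying $Cb$ numbers, instead of $b$, to keep the clients synchronized.

**Remark 3.2 (Intrinsic dimension as a ratio).** Chen et al. define $\mathcal I$ as $\|\nabla^2\mathcal L\|_*/\|\nabla^2\mathcal L\|$ and use it through the bound in Assumption 1. For $\mathcal I\ge2$, take our hard instance for $\mathcal I-1$ and add $Ly^2/2$ in a new coordinate $y$. The ratio is then at most $\mathcal I$ everywhere, and the lower bound loses only a factor $1-1/\mathcal I$.

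### 3.4 Technical Results and Proof Sketch

**A bowl with a floor.** The usual hard instance is a quadratic with an unknown center. On a quadratic, partial information about the center already reduces the gradient, which loses a constant factor. We instead take a very deep quadratic and cut it off at depth about $\Delta$. Above this floor, the gradient norm exceeds $\varepsilon$.

Set
$$m=\mathcal IN,\qquad \alpha=(1+\delta)\varepsilon^2,\qquad z=\min\{(1-\delta)\zeta^2,(C-1)\varepsilon^2\},$$
$$v_1=\frac{Cz}{C-1},\qquad v_0=\alpha-\frac{v_1}C>0,\qquad v_2=\frac{\sigma^2}K,\qquad \rho=\frac{\alpha}{v_0+v_1+v_2},$$
with $v_1=0$ if $C=1$. From independent standard Gaussian vectors $w_0,\dots,w_C$, form
$$u_c=\frac{\sqrt{v_0}\,w_0+\sqrt{v_1}\,w_c}{\sqrt d},\qquad u=\frac1C\sum_cu_c,\qquad \theta=\sqrt{d/\alpha}\;u\sim\mathcal N(0,I).$$

Let $\phi$ be convex and $C^2$, constant on $(-\infty,-\Delta]$, equal to $s+\Delta$ for $s\ge-(1-\delta)\Delta$, and with $\phi''\le2/(\delta\Delta)$. Then $\phi\ge0$ and $0\le\phi'\le1$. With $\mu=(1-\delta)\mathcal IL/d$, the hard instance is
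$$q(x)=\langle u,x\rangle+\frac\mu2\|x\|^2,\qquad \mathcal L^c(x)=\phi(q(x))+\langle u_c-u,x\rangle.$$
Its noise is $\xi\sim\mathcal N(0,\sigma^2I/d)$.

Above the floor, client $c$ observes $u_c+\mu x+\xi$. In the *floorless run*, we give the method this answer at every point, using the same random variables. Let $\mathcal E$ be the event that, in the floorless run,
$$|\langle\theta,x_t\rangle|\le h\|x_t\|\quad\text{for all }t\le T,\qquad\text{where } h^2=2(1-5\delta)m.$$

**Lemma 3.4.** Under the conditions of Theorem 3.2, there is an event $\mathcal T$ of probability at least $1-\delta$ on which the instance is admissible. On $\mathcal T\cap\mathcal E$, the method fails.

**The value of one message.** To succeed, the server must therefore find a unit vector whose squared inner product with $\theta$ is about $2m$. The next two lemmas show that a real coordinate contributes at most about $\rho$ toward this, and a bit at most about $2\rho\ln2$. Both concern the floorless run, conditionally on the shared randomness.

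**Lemma 3.5.** For a sketched method, let $a_0,\dots,a_T$ be unit vectors, with $a_t$ determined by the messages before round $t$. Put $\ell=\ln(2(T+1)/\delta)$. With probability at least $1-2\delta$,
$$\max_{t\le T}|\langle\theta,a_t\rangle|\le\sqrt{\rho\,CbT}+2\sqrt{2\ell}.$$

**Lemma 3.6.** The transcript $\Pi$ of a coded method satisfies $I(\theta;\Pi)\le\rho\,CbT\ln2$, with mutual information measured in nats.

Appendix A proves these lemmas and Theorem 3.2. For the upper bound, the desketching error is conditionally Gaussian, so the heat equation bounds its effect by a Hessian trace. Appendix B gives the details.

## 4 Bounded Gradients and Known Curvature

The instance above has unbounded gradients and an isotropic bulk of small Hessian eigenvalues. Neither feature is needed.

**Theorem 4.1.** Under the conditions of Theorem 3.2, let $H$ be any positive definite matrix with $\operatorname{tr}H=(1-\delta)\mathcal IL$ and $\operatorname{tr}H/\|H\|\ge d_0$. Consider methods that know $H$ and have $K=1$ or $\eta_t\equiv0$. Both conclusions of Theorem 3.2 hold on instances with $\nabla^2\mathcal L(0)=H$ and, at every point,
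$$\|\nabla\mathcal L\|\le2\varepsilon,\qquad\|\nabla\mathcal L^c\|\le4\sqrt C\,\varepsilon.$$

These instances satisfy all four assumptions of Chen et al., with sub-Gaussian parameter $2\sigma$. The matrix $H$ may divide its trace among layers in any proportions. Layer-wise sketches and preconditioners therefore give no worst-case gain, even when these proportions are known. A gain would need further assumptions, for example on how the gradient and noise align with $H$. The proof is in Appendix C.

## 5 Conclusion

We determined the upload cost of sketched FL under low intrinsic dimension, including its leading constant. In the worst case, changing the server optimizer gains nothing over sketched SGD. When heterogeneity is small, independent sketches gain a factor $\nu_{\rm sh}/\nu$, and coding then replaces each real coordinate by $1/(2\ln2)$ bits.

Three cases are not settled here. For $b\gtrsim\mathcal I\nu/\nu_{\rm sh}$, our bounds on the number of rounds differ by the factor $1+\omega$. For strongly heterogeneous clients, our lower bound on bits has no matching upper bound. Finally, private client memory lies outside our model, and it does help: accumulating gradients over several rounds before sending acts like a larger $K$.

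## A Proof of Theorem 3.2

### A.1 Proof of Lemma 3.4

By construction, $\mathbb E\|u\|^2=\mathbb E\langle u,u_c\rangle=\alpha$, $\mathbb E\|u_c-u\|^2=z$ and $v_0+v_1=\alpha+z$. Let $\mathcal T$ be the event that:

1. $(1+\delta/2)\varepsilon^2\le\|u\|^2\le(1+2\delta)\varepsilon^2$;
2. $\|u_c-u\|^2\le z/(1-\delta)$ for every $c$;
3. $\langle u,u_c+\xi\rangle\le2\varepsilon^2$ and $\|u_c+\xi\|^2\le2(\alpha+z+\sigma^2)$ for every $c$ and every noise vector $\xi$ of client $c$.

Each quantity is an average of $d$ i.i.d. Gaussian quadratic terms. Chebyshev's inequality and a union bound give $\mathbb P(\mathcal T)\ge1-\delta$ for polynomially large $d$.

**Admissibility.** We have $\mathcal L=\phi\circ q\ge0$ and $\mathcal L(0)=\Delta$. Moreover,
$$\|\nabla q\|^2=\|u\|^2+2\mu q,\qquad \nabla^2\mathcal L^c=\mu\phi'(q)I+\phi''(q)\nabla q\nabla q^\top. \tag{1}$$
Where $\phi''(q)\ne0$ we have $q\le0$. The rank-one term therefore has norm at most $4\varepsilon^2/(\delta\Delta)=4L/(\delta N)\le\delta L$. This gives Assumption 1 once $\mu\le L/2$. Item 2 gives Assumption 2, and Gaussian noise satisfies Assumption 3.

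**Failure.** In the floorless run, a local step is $x\mapsto(1-\eta_t\mu)x-\eta_t(u_c+\xi)$. Every global or local iterate thus has the form $sx_t-y$. Here $s\in[0,1]$, and $y$ is a nonnegative combination of vectors $u_c+\xi$ with total weight at most $1/L$.

Since $\|sx_t-y\|^2\ge(1-\delta)\|sx_t\|^2-\|y\|^2/\delta$,
$$q(sx_t-y)\ge\Big[\langle u,sx_t\rangle+\frac{(1-\delta)\mu}2\|sx_t\|^2\Big]-\langle u,y\rangle-\frac\mu{2\delta}\|y\|^2.$$
On $\mathcal E$, minimizing over $\|sx_t\|$ shows that the bracket is at least
$$-\frac{\alpha h^2}{2(1-\delta)\mu d}=-\frac{(1+\delta)(1-5\delta)}{(1-\delta)^2}\Delta\ge-(1-2\delta)\Delta.$$
By item 3, $\langle u,y\rangle\le2\Delta/N\le\delta\Delta/2$. Also $\mu\|y\|^2/(2\delta)\le\delta\Delta/2$ for polynomially large $d$.

Hence $q\ge-(1-\delta)\Delta$ at every iterate of the floorless run. At such points $\phi'(q)=1$, so by induction the true run coincides with the floorless run. By (1), for polynomially large $d$ and all $t\le T$,
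$$\|\nabla\mathcal L(x_t)\|^2\ge\|u\|^2-2\mu\Delta>\varepsilon^2.\qquad∎$$

### A.2 Proof of Lemma 3.5

**The observations.** The local recursion is linear. After subtracting a known vector and rescaling, $g_t^c$ is $u_c$ plus a known convex combination of $K$ noise vectors. Orthonormalize the rows of each sketch. The server then sees $n\le CbT$ numbers
$$Y_i=\langle r_i,\sqrt d\,u_{c_i}\rangle+s_i\gamma_i,\qquad \|r_i\|=1,\quad s_i^2\ge v_2,$$
where the $\gamma_i$ are fresh standard Gaussians. Each triple $(r_i,c_i,s_i)$ is determined by earlier observations. By sequential Gaussian conditioning, the posterior is given by the fixed-design formulas.

**The posterior covariance.** Let $R$ have rows $r_i^\top$, and put $\Gamma=RR^\top$. Let $\Gamma_0$ agree with $\Gamma$ on the entries with $c_i=c_j$ and vanish elsewhere. The posterior of $\theta$ is $\mathcal N(\hat\theta,I-P)$, where
$$P=\alpha R^\top M^+R,\qquad M=v_0\Gamma+v_1\Gamma_0+\operatorname{diag}(s_i^2).$$

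For $X\succeq0$, define $\Phi(X)=\sup_{s>0}\operatorname{tr}((X+sI)^{-1}\Gamma)$. This function is convex, nonincreasing and homogeneous of degree $-1$. Since $v_0>0$, we have $\operatorname{tr}P=\alpha\Phi(M)$.

Clearly $\Phi(\Gamma)\le n$ and $\Phi(I)=n$. The matrix $(\Gamma_0+sI)^{-1}$ is block diagonal by client, so
$$\operatorname{tr}((\Gamma_0+sI)^{-1}\Gamma)=\operatorname{tr}((\Gamma_0+sI)^{-1}\Gamma_0)\le n.$$
Thus $\Phi(\Gamma_0)\le n$ too. By convexity, on every path and at every time,
$$\operatorname{tr}P\le\frac{\alpha n}{v_0+v_1+v_2}\le\rho\,CbT. \tag{2}$$

**The posterior mean.** Fix $\lambda\in(0,1)$. The posterior expectation of $(1-\lambda)^{d/2}e^{\lambda\|\theta\|^2/2}$ is a nonnegative martingale with mean one. It equals
$$\det\Big(I+\frac{\lambda P}{1-\lambda}\Big)^{-1/2}\exp\Big(\frac\lambda2\hat\theta^\top\big((1-\lambda)I+\lambda P\big)^{-1}\hat\theta\Big)\ \ge\ \exp\Big(\frac\lambda2\|\hat\theta\|^2-\frac{\lambda\operatorname{tr}P}{2(1-\lambda)}\Big).$$
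By the maximal inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On that event, (2) gives
$$\|\hat\theta\|^2\le\frac{\rho\,CbT}{1-\lambda}+\frac{2\ell}\lambda$$
at all times. The best deterministic $\lambda$ yields $\|\hat\theta\|\le\sqrt{\rho\,CbT}+\sqrt{2\ell}$.

Given the messages before round $t$, the variable $\langle\theta-\hat\theta,a_t\rangle$ is centered Gaussian with variance at most one. Its absolute value exceeds $\sqrt{2\ell}$ with probability at most $\delta/(T+1)$. A union bound completes the proof. ∎

### A.3 Proof of Lemma 3.6

We use three standard facts.

- A law $Q$ with mean $a$ satisfies $\mathrm{KL}(Q\|\mathcal N(0,I))\ge\|a\|^2/2$.
- For $P=\mathcal N(0,\beta I)$, we have $\mathrm{KL}(Q\|P)\le\frac\beta2\mathbb E_Q\|\nabla\ln\frac{dQ}{dP}\|^2$ (Gross, 1975).
- For independent random vectors $X_i$, differential entropy satisfies $\mathsf h(n^{-1/2}\sum_{i\le n}X_i)\ge\frac1n\sum_{i\le n}\mathsf h(X_i)$. This is the Shannon–Stam inequality (Dembo et al., 1991).

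**Lemma A.1.** Let $Z\sim\mathcal N(0,\beta I)$ and $Y_i=Z+\sqrt\gamma\,\xi_i$ for $i\le n$, where $\beta,\gamma>0$ and the $\xi_i$ are standard Gaussian vectors independent of each other and of $Z$. Let $\Pi$ be finite-valued, with $\mathbb P(\Pi=\pi\mid Z,Y)=\prod_ip_i(\pi,Y_i)$. Put $J=I(Y;\Pi\mid Z)$ and $\bar Y=\frac1n\sum_iY_i$. Then
$$\gamma\,I(Z;\Pi)\le\beta J,\qquad I(\bar Y;\Pi\mid Z)\le J/n.$$

*Proof.* By the product form, the $\xi_i$ are independent given $(Z,\Pi)$. Hence $J=\sum_iI(\xi_i;\Pi\mid Z)$. Applying the Shannon–Stam inequality given $(Z,\Pi)$ proves the second claim.

Let $e_i=\mathbb E[\xi_i\mid Z,\Pi]$. The first fact gives $\sum_i\mathbb E\|e_i\|^2\le2J$. For $i\ne j$, conditional independence gives $\mathbb E\langle e_i,e_j\rangle=\mathbb E\langle\xi_i,\xi_j\rangle=0$. Differentiating the Gaussian density gives
$$\nabla_Z\ln\mathbb P(\Pi\mid Z)=\gamma^{-1/2}\sum_ie_i.$$
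Apply Gross's inequality to each posterior of $Z$ and average. This yields $I(Z;\Pi)\le\frac\beta{2\gamma}\sum_i\mathbb E\|e_i\|^2\le\beta J/\gamma$. ∎

In the floorless run, a message depends only on earlier messages, private randomness and the round's $K$ vectors $u_c+\xi$. Let $Y_{t,c}$ be the average of these vectors. Their deviations from it are independent of all the $u_c$ and $Y_{t,c}$, and can be counted as private randomness.

So the likelihood of a transcript is a product over the $Y_{t,c}$. After integrating out the noise, it is also a product over the $u_c$. Write $U=(u_1,\dots,u_C)$.

**Heterogeneity.** We claim that
$$(v_0+v_1)\,I(u;\Pi)\le\alpha\,I(U;\Pi). \tag{3}$$
This is an equality if $v_1=0$. Otherwise put $I_0=I(w_0;\Pi)$ and $I_1=I(U;\Pi\mid w_0)$, so that $I(U;\Pi)=I_0+I_1$. Lemma A.1, with observations $u_1,\dots,u_C$, gives
$$v_1I_0\le v_0I_1,\qquad I(u;\Pi)\le I_0+I(u;\Pi\mid w_0)\le I_0+I_1/C.$$
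Since $\alpha=v_0+v_1/C$, claim (3) follows from
$$(v_0+v_1)(I_0+I_1/C)-\alpha(I_0+I_1)=(1-1/C)(v_1I_0-v_0I_1)\le0.$$

**Noise.** The deviations $D=(u_c-u)_c$ are independent of $u$. Condition on $D$ and apply Lemma A.1 with $Z=u$ and observations $Y_{t,c}-D_c$. This gives
$$v_2\,I(u;\Pi)\le v_2\,I(u;\Pi\mid D)\le\alpha\,I(Y;\Pi\mid U), \tag{4}$$
which also holds trivially if $v_2=0$.

Add (3) and (4). The sum of the right sides is at most $\alpha$ times the entropy of $\Pi$, and this entropy is at most $CbT\ln2$. ∎

### A.4 Completing the Proof

We have $v_0+v_1+v_2\ge(1-\delta)C\nu$ and $T_\star=2m\nu/(b\varepsilon^2)$. Therefore
$$(1-10\delta)\,\rho\,CbT_\star\le2m\,\frac{(1-10\delta)(1+\delta)}{1-\delta}\le2(1-8\delta)m.$$
The hypothesis of the theorem says that $\ell\le\delta^2m/2$.

(a) We have
$$\sqrt{\rho\,CbT}+2\sqrt{2\ell}\le\sqrt{2(1-8\delta)m}+2\delta\sqrt m\le h.$$
Lemma 3.5, applied to the directions of the $x_t$, gives $\mathbb P(\mathcal E)\ge1-2\delta$. Hence $\mathbb P(\mathcal T\cap\mathcal E)\ge1-3\delta$.

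(b) Lemma 3.6 gives $I(\theta;\Pi)\le(1-8\delta)m$. If $\theta$ were independent of $\Pi$, the event $\mathcal E^c$ would have probability at most $p_0=2(T+1)e^{-h^2/2}$. By data processing,
$$\mathbb P(\mathcal E^c)\le\frac{I(\theta;\Pi)+\ln2}{\ln(1/p_0)}\le\frac{1-8\delta+\delta^2/2}{1-5\delta-\delta^2/2}<1-2\delta.$$
Hence $\mathbb P(\mathcal T\cap\mathcal E)>\delta$.

In both cases, Lemma 3.4 and averaging over $U$ give a fixed admissible instance with the stated failure probability. ∎

## B Proof of Theorem 3.3

### B.1 A Descent Lemma

Let $Z\sim\mathcal N(0,S)$ with $S\preceq\tau I$. Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\mathcal L(y+\sqrt sZ)=\frac12\mathbb E\operatorname{tr}\big(S\,\nabla^2\mathcal L(y+\sqrt sZ)\big).$$
Smoothness and nonnegativity give $\|\nabla\mathcal L\|^2\le2L\mathcal L$. Together with the Gaussian Poincaré inequality, these yield
$$|\mathbb E\mathcal L(y+Z)-\mathcal L(y)|\le\frac{\tau\mathcal IL}2,\qquad \operatorname{Var}\mathcal L(y+Z)\le2L\tau\,\mathbb E\mathcal L(y+Z). \tag{5}$$

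Write $G_t=\|\nabla\mathcal L(x_t)\|$, and let $\mathbb E_t$ condition on everything before round $t$.

**Lemma B.1.** Let $x_0=0$ and $x_{t+1}=x_t-\kappa(p_t+Z_t)$, with $\mathbb E_tp_t=\nabla\mathcal L(x_t)$. Suppose that, given the past and further variables determining $p_t$ and $\tau_t$, the vector $Z_t$ is centered Gaussian with covariance at most $\tau_tI$.

Let $a_1,a_2$ be affine functions with nonnegative coefficients such that
$$\mathbb E_t\|p_t\|^2\le a_1(G_t^2),\quad \mathbb E_t\tau_t\le a_2(G_t^2),\quad \mathbb E_t\|p_t\|^4=O(a_1(G_t^2)^2),\quad \mathbb E_t\tau_t^2=O(a_2(G_t^2)^2).$$
Put $A_i=a_i(\varepsilon^2)/\varepsilon^2$ and assume $A_1\ge1$. Set
$$A=A_1+\mathcal IA_2,\qquad \kappa=\frac1{LA},\qquad \bar T=2NA,\qquad \varpi=\frac{A_1}A+\frac1{\mathcal I}.$$
Let $t_*$ be the first $t$ with $G_t\le\varepsilon$. Then:

1. If $T\ge\bar T$, then $\frac1T\sum_{t<T}\mathbb EG_t^2\le\varepsilon^2$.
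2. $\mathbb E\sum_{t<t_*}G_t^2\le2\Delta/\kappa=\bar T\varepsilon^2$.
3. If $T\ge(1+\delta)\bar T$, then $\mathbb P(t_*\ge T)\le\delta/2+O(\varpi/\delta^3)$.

*Proof.* Let $F_t=\mathcal L(x_t)$ and $D_t=F_{t+1}-F_t$. Use smoothness for the step to $y=x_t-\kappa p_t$, and (5) for the Gaussian step. This gives
$$-\mathbb E_tD_t\ge\chi(G_t^2),\qquad \chi(s)=\kappa s-\frac{\kappa^2L}2\big(a_1(s)+\mathcal Ia_2(s)\big).$$
The function $\chi$ is affine with slope at least $\kappa/2$, and $\chi(\varepsilon^2)=\kappa\varepsilon^2/2=\Delta/\bar T$. Summing over $t<T$ proves claim 1. For $t<t_*$ we have $-\mathbb E_tD_t\ge\kappa G_t^2/2$, and summing proves claim 2.

For claim 3, fix $t<t_*$ and put
$$U=\kappa^2L\|p_t\|^2,\qquad V=\kappa^2\mathcal IL\tau_t,\qquad W=\kappa G_t^2\le2F_t/A.$$
Since $a_i(G_t^2)\le A_iG_t^2$, we have $\mathbb E_tU\le WA_1/A$, $\mathbb E_tV\le W$ and $\mathbb E_t(U+V)^2=O(W^2)$. Smoothness gives $|\mathcal L(y)-F_t|\le\sqrt{2F_tU}+U/2$, and hence $\mathcal L(y)\le2F_t+U$. With (5), this yields
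$$\mathbb E_tD_t^2=O\Big(F_t\,\mathbb E_tU+\frac{F_t\,\mathbb E_tV}{\mathcal I}+\mathbb E_t(U+V)^2\Big)=O(\varpi F_tW).$$

Stop at $t_*$, at $T$, or when $F_t>2\Delta/\delta$, whichever comes first. The process $F_{t\wedge t_*}$ is a nonnegative supermartingale, so the last cause has probability at most $\delta/2$.

Let $M$ be the sum of $D_t-\mathbb E_tD_t$ over the steps before stopping. By claim 2, $\mathbb EM^2=O(\varpi\Delta^2/\delta)$. If the process runs for all $T$ steps, then $M\ge T\Delta/\bar T-\Delta\ge\delta\Delta$. Chebyshev's inequality proves claim 3. ∎

### B.2 Sketched Methods

For a Gaussian sketch $R$ and a fixed $g$, condition on $Rg$. Then
$$R^\top Rg=Xg+Z,$$
where $bX$ is chi-squared with $b$ degrees of freedom, and $Z$ is centered Gaussian with covariance at most $(X\|g\|^2/b)I$. We have $\mathbb EX=1$, $\operatorname{Var}X=2/b$ and $\mathbb E(X-1)^4=O(b^{-2})$.

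Define
$$B_{\rm sh}(s)=s+\frac{\sigma^2}{CK},\qquad B_{\rm ind}(s)=\frac{s+\zeta^2+\sigma^2/K}{C}.$$
At $s=G_t^2$, these bound $\mathbb E_t\|\frac1C\sum_cg_t^c\|^2$ and $\frac1{C^2}\sum_c\mathbb E_t\|g_t^c\|^2$, respectively. Algorithm 1 has the form of Lemma B.1 with the following choices.

- For a common sketch, $p_t=\frac XC\sum_cg_t^c$ and $\tau_t=\frac Xb\|\frac1C\sum_cg_t^c\|^2$. Put $B=B_{\rm sh}$.
- For independent sketches, $p_t=\frac1C\sum_cX_cg_t^c$ and $\tau_t=\frac1{bC^2}\sum_cX_c\|g_t^c\|^2$. Put $B=B_{\rm ind}$.

In both cases, the first two moment conditions hold with $a_1=B_{\rm sh}+2B/b$ and $a_2=B/b$.

For the other two, expanding the fourth power shows that independent centered vectors satisfy
$$\mathbb E\Big\|\sum_iY_i\Big\|^4\le3\Big(\sum_i(\mathbb E\|Y_i\|^4)^{1/2}\Big)^2.$$
Apply this first to the averaged noise. For independent sketches, apply it also to $Y_c=X_cg_t^c-\nabla\mathcal L^c(x_t)$, for which
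$$(\mathbb E_t\|Y_c\|^4)^{1/2}=O\big(\|\nabla\mathcal L^c(x_t)\|^2/b+\sigma^2/K\big).$$
This bounds $\mathbb E_t\|p_t\|^4$ as required. Minkowski's inequality bounds $\mathbb E_t\tau_t^2$.

Since $B(\varepsilon^2)=\nu$, Lemma B.1 gives the step size of Algorithm 1, with $\bar T=(1+\omega)T_\star$ and $\varpi\le2\omega$. Part (a) follows. ∎

### B.3 Coded Methods

Here $\nu=\nu_{\rm ind}$, and we again take $\eta_t=0$. Put $\beta=(1-3\delta)b\ln2$.

**The compressor.** A client holding $g$ uses $\lfloor\delta b\rfloor$ bits to send the integer $j=1+\lfloor\|g\|^2/(\delta\varepsilon^2)\rfloor$. Set
$$\tau=\frac{j\delta\varepsilon^2}{2\beta},\qquad Q=\mathcal N(0,\tau I),\qquad P=\mathcal N(g,\tau I),\qquad r=\frac{dP}{dQ},\qquad M=2^{(1-2\delta)b}.$$
Shared randomness provides $2^{b-\lfloor\delta b\rfloor}$ fresh samples from $Q$. The client accepts each sample $y$ with probability $\min\{1,r(y)/M\}$ and sends the first accepted index. The server averages the selected samples over clients and takes a step of size $\kappa$.

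Under $P$, we have $\ln r\sim\mathcal N(\beta',2\beta')$, where $\beta'=\|g\|^2/(2\tau)\le\beta$. Hence $P(r>M)\le2^{-\delta^2b/4}$. An accepted sample has law proportional to $\min\{P,MQ\}$, which is within $P(r>M)$ of $P$ in total variation.

Each sample is accepted with probability at least $1/(2M)$. So all are rejected with probability at most $\exp(-2^{\delta b-1})$. Thus, if $j$ fits in its field, the selected sample can be coupled to a draw from $P$ with error probability $e^{-\Omega(\delta^2b)}$.

**The ideal run.** Suppose the server receives exact independent draws from the laws $P$. Since $\tau\le(\|g\|^2+\delta\varepsilon^2)/(2\beta)$, Lemma B.1 applies as in B.2, with
$$a_1=B_{\rm sh},\qquad a_2=\frac{B_{\rm ind}+\delta\nu}{2\beta}.$$
We use the $\kappa$ of that lemma. Then $\varpi=O(\omega)$ and, for small $c_0$,
$$(1+\delta)\bar T\le(1+2\omega)\frac{(1+\delta)^2}{1-3\delta}\cdot\frac{T_\star}{2\ln2}\le\frac{(1+7\delta)T_\star}{2\ln2}.$$
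So the ideal run fails within this many rounds with probability at most $\delta/2+O(\omega/\delta^3)$.

**Coupling.** By claim 2 of Lemma B.1, the ideal run satisfies
$$\mathbb E\sum_{t<t_*}\sum_c\|g_t^c\|^2\le C^2\nu\bar T.$$
Also $\nu/\varepsilon^2\le T_\star$, because $b\le\mathcal I$ and $N\ge1$. By Markov's inequality, some $j$ overflows before $t_*$ with probability $O(C^2T_\star^2\,2^{-\delta b}/\delta)$.

The sampling errors have total probability $O(CT_\star)e^{-\Omega(\delta^2b)}$. For small $c_0$, the three failure probabilities sum to at most $\delta$. ∎

### B.4 Proof of the Corollaries

For the lower bound in Corollary 1, take $\varepsilon^4=(1-10\delta)\,2\mathcal IL\Delta\sigma^2/(bCKT)$. Then $T\le(1-10\delta)T_\star$, and the other hypotheses of Theorem 3.2 hold for large $T$. Thus $\mathcal R_T\ge(1-3\delta)\varepsilon^2$, and we let $\delta\to0$. The upper bound follows from Theorem 3.3(a), since $\nu$ and $\nu_{\rm sh}$ tend to $\sigma^2/(CK)$ as $\varepsilon\to0$.

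In Corollary 2, $\varepsilon_T$ solves $T_\star=T$, and $\omega=(b+2)/\mathcal I$. The product $\varepsilon^2T_\star$ is nonincreasing in $\varepsilon$. Apply Theorem 3.2(a) with $\varepsilon^2=(1-10\delta)\varepsilon_T^2$ and Theorem 3.3(a) with $\varepsilon^2=(1+\omega)\varepsilon_T^2$. Then let $\delta\to0$. ∎

## C Proof of Theorem 4.1

Draw $\theta$, the $u_c$ and the noise as in Section 3.4. Multiply the $u_c$ and the noise by $W=\sqrt{d/\operatorname{tr}H}\,H^{1/2}$. Now $u=\sqrt{\alpha/\operatorname{tr}H}\,H^{1/2}\theta$.

The expected squared norms are unchanged, and their relative variances are at most $2\|H\|/\operatorname{tr}H\le2/d_0$. So items 1 and 2 of $\mathcal T$ hold with probability at least $1-\delta$.

Choose a $C^2$ function $\psi$ on $[0,\infty)$ with
$$\psi(s)=s^2/2\ \text{ for } s\le\sqrt{2\Delta},\qquad 0\le\psi''\le1,\qquad \psi'\le2\sqrt\Delta.$$
Define the client losses as before, using
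$$q(x)=\langle u,x\rangle+\psi(\|H^{1/2}x\|).$$
The Hessian of the second term lies between $0$ and $H$, and equals $H$ at the origin. Its gradient has norm at most $2\sqrt{\Delta\|H\|}\le2\varepsilon\sqrt{m/d_0}$.

For polynomially large $d_0$, item 1 therefore gives $\varepsilon^2<\|\nabla q\|^2\le2\varepsilon^2$ everywhere. Admissibility follows as in A.1. This bound and item 2 also give the stated gradient bounds.

In the floorless run, we again replace $\phi'$ by one. All gradients of round $t$ are evaluated at $x_t$. Subtracting the known gradient of the second term and multiplying by $W^{-1}$ recovers the isotropic observations.

Lemmas 3.5 and 3.6 therefore apply. The estimates of A.4 then hold for the event that $|\langle\theta,H^{1/2}x_t\rangle|\le h\|H^{1/2}x_t\|$ for all $t\le T$.

Put $\gamma^2=\alpha h^2/\operatorname{tr}H\le2(1-\delta)\Delta$. On this event, convexity of $\psi$ gives
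$$q(x_t)\ge\min_{s\ge0}\{\psi(s)-\gamma s\}=-\gamma^2/2\ge-(1-\delta)\Delta.$$
So the true run coincides with the floorless run, and every iterate has gradient norm greater than $\varepsilon$. Averaging over the instance completes the proof. ∎
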